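\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{On the Jacobian Spectrum of Deep Neural Networks:\\
I.I.D. Weights without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the infinite width limit of the singular value distribution of the input-output Jacobian of a deep neural network whose i.i.d.\ weights need not have any moments. Pastur and Slavin treated weights with a finite fourth moment and obtained a free multiplicative convolution. Our only assumption on the law of the weights is that the row sums of the weight matrices converge in distribution, so heavy-tailed and sparse weights are included. At every fixed depth we prove almost sure convergence and identify the limit through a uniquely solvable system of distributional equations. For activations with bounded derivative, the free convolution formula holds exactly when the limit of the row sums is a nondegenerate Gaussian law. Otherwise even the mean field approximation, which treats the derivatives of the activations as independent of the weights, can fail. For symmetric $\alpha$-stable weights, the activation $\tanh$ and at least two layers, the limiting law of the squared singular values has finite moments precisely of the orders below $(1+\alpha)/2$. The mean field threshold is $\alpha/2$.
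\end{abstract}

\section{Introduction}

A fully connected feed-forward network of width $n$ and depth $L$ transforms an input $x^0\in\R^n$ by the recurrence
\begin{equation}\label{rec}
y^l=W^lx^{l-1}+b^l,\qquad x^l_j=\varphi(y^l_j),\qquad l=1,\dots,L.
\end{equation}
Here $W^l$ are the $n\times n$ weight matrices, $b^l$ are the bias vectors and $\varphi$ is the activation function. Before training, the weights and biases are random. Small perturbations and gradients propagate through the Jacobian $\partial x^L/\partial x^0$, which is the case $\psi=\varphi'$ of
\begin{equation}\label{jac}
J_n=D^LW^L\cdots D^1W^1,\qquad D^l=\mathrm{diag}\{\psi(y^l_j)\}_{j=1}^n .
\end{equation}
We do not require any relation between the Borel functions $\varphi$ and $\psi$. Our subject is the Normalized Counting Measure (NCM) $\nu_n$ of the eigenvalues of $J_nJ_n^T$, for fixed $L$ and $n\to\infty$.

For Gaussian weights of variance $\sigma^2/n$, Pennington, Schoenholz and Ganguli \cite{PSG} proposed the formula
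\begin{equation}\label{free}
\lim_{n\to\infty}\nu_n=\nu_{K^L}\boxtimes\nu_{MP}\boxtimes\cdots\boxtimes\nu_{K^1}\boxtimes\nu_{MP}.
\end{equation}
In it $\nu_{K^l}$ is the limiting NCM of $(D^l)^2$, $\nu_{MP}$ is the Marchenko--Pastur law of mean $\sigma^2$ for square matrices, and $\boxtimes$ is the free multiplicative convolution. The formula treats $D^l$ as if it were independent of the weights. This step is called the mean field approximation. It was justified for Gaussian weights by Pastur \cite{Pa} and Yang \cite{Ya}. Pastur and Slavin \cite[Theorem 2.5]{PS} proved (\ref{free}) for $W^l=n^{-1/2}X^l$, where the entries of $X^l$ are i.i.d., centered and have a finite fourth moment, and $\varphi,\varphi'$ are bounded and continuous. They expected the fourth moment to be unnecessary. They also simulated networks with Cauchy weights, to which their theorem does not apply, and found very different spectra.

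Later work covers general architectures with weights having all moments \cite{GY}, orthogonal weights \cite{CH}, the norm of pruned Jacobians with independent $D^l$ and growing degrees \cite{DHSSY}, and linear networks of growing depth under a fourth moment condition \cite{HJ}. Outside this Gaussian universality class, the spectrum of a single matrix is understood for heavy-tailed entries \cite{BG,BDG,BCC}, and, by Jung \cite{Ju}, whenever the row sums converge in law. Polynomials in \emph{independent} matrices of such kinds are studied in \cite{Ma,ACDGM}. For heavy-tailed networks there are limit theorems for the vectors $y^l$ \cite{FFP,JLLY} and for the spectrum of the conjugate kernel \cite{GP}. Qu, Wardak and Gong \cite{QWG} study the eigenvalues of the layer Jacobians by a mean field cavity computation. The preprint \cite{Chaos} keeps the dependence between weights and gains and analyses sums over paths on a Poisson tree. We know of no earlier limit theorem for $\nu_n$ for nonlinear networks with stable weights, or with a bounded mean number of connections per neuron.

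The goal of this paper is to prove such a theorem for all i.i.d.\ weights whose row sums converge in law. Theorem \ref{t:main} gives the limit and shows where (\ref{free}) stops being true. Theorem \ref{t:stable} treats stable weights. It gives an explicit formula in the mean field model, which accounts for exponents measured in \cite{PS}, and shows that for $\tanh$ the mean field model has the wrong tail exponent.

The method of \cite{PS} relies on the concentration of quadratic forms in a row of $W^l$, and this fails here. We replace the small weights by an independent sparse matrix, simultaneously for all diagonal factors, and solve the resulting model on a tree. Several ideas are borrowed. The replacement uses Lindeberg's method \cite{Ch} and concentration as in \cite{GZ}. A union bound giving uniformity over diagonal matrices was used for Haar unitaries in \cite{JK}. The passage to a Poisson tree follows \cite{BCC,Ju}, and the recursion on it is Pearl's Gaussian belief propagation \cite{Pe}. Uniqueness is derived from monotonicity and a conservation law, in the spirit of Salez \cite{Sa}.

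Section 2 states the results and derives the main one from an approximation theorem, Theorem \ref{t:ind}. Section 3 proves the latter, with the necessary lemmas. Section 4 deals with stable weights.

\section{Main Result and its Proof}

We begin with the conditions on the network.

\smallskip
(a) For each $n$ all weights and biases are independent. The components of $b^l$ have a common law, which converges weakly to the law of a random variable $b_l$. The entries of every $W^l$ have law $\mu_n$, and the convolution power $\mu_n^{*n}$ converges weakly. The input is deterministic, and the empirical law of its components converges weakly to a probability measure $\rho_0$.

\smallskip
The joint law of the networks of different widths is arbitrary. The limit of $\mu_n^{*n}$ is infinitely divisible, with characteristic function $e^{\Psi}$, where
\[
\Psi(t)=iat-\sigma^2t^2/2+\int(e^{itw}-1-itw\mathbf 1_{|w|\le1})\,\Pi(dw)
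\]
and $\Pi$ is a L\'evy measure on $\R\setminus\{0\}$. For $0<\e\le1$ put
\[
a_\e=a-\int_{\e<|w|\le1}w\,\Pi(dw),\qquad \sigma_\e^2=\sigma^2+\int_{|w|\le\e}w^2\,\Pi(dw).
\]
Define random variables $Y_l$ and measures $\rho_l$ recursively by
\begin{equation}\label{Yl}
\E e^{itY_l}=\E e^{itb_l}\exp\int\Psi(tx)\rho_{l-1}(dx),\qquad \rho_l=\mathrm{Law}\,\varphi(Y_l).
\end{equation}

(b) The measures $\rho_l$, $0\le l<L$, have finite second moments (so that (\ref{Yl}) makes sense), and for these $l$, with probability 1,
\[
\lim_{A\to\infty}\limsup_{n\to\infty}n^{-1}\sum_j(x_j^l)^2\mathbf 1_{|x^l_j|>A}=0 .
\]

(c) For $1\le l\le L$ and each $s\in\R$, the functions $\varphi$ and $\psi$ are almost surely continuous at $Y_l+s$. Moreover, $\omega:=\min_l\PP\{\psi(Y_l)\ne0\}>0$.

\smallskip
We now describe the equations for the limit. Fix $\xi>0$. The unknown is a collection $\pi=(\pi_0,\dots,\pi_{L-1})$ of laws of pairs $(x,v)\in\R\times[0,\infty)$, where the first marginal of $\pi_l$ is $\rho_l$. For $1\le l\le L$ take, independently, $b_l$, a standard Gaussian $\gamma$, and a Poisson process $\{(w_k,x_k,v_k)\}$ of intensity $\Pi\otimes\pi_{l-1}$. Set
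\begin{equation}\label{YV}
\begin{split}
Y_l&=b_l+\sigma\gamma\Big(\int x^2d\rho_{l-1}\Big)^{1/2}
+\lim_{\delta\to0}\Big(a_\delta\int x\,d\rho_{l-1}+\sum_{|w_k|>\delta}w_kx_k\Big),\\
V_l&=\sigma^2\int v\,d\pi_{l-1}+\sum_kw_k^2v_k .
\end{split}
\end{equation}
This $Y_l$ has the law (\ref{Yl}). Terms with a factor $\sigma^2$ are omitted if $\sigma=0$.

Next define the laws of random variables $P_l(x)$, $x\in\R$, by descending induction from $P_L(x)=1/\xi$. Given $s\in\R$, draw $(Y_l,V_l)$, put $K=\psi^2(Y_l+s)$, and then draw $P$ from the law of $P_l(x)$ with $x=\varphi(Y_l+s)$. Set
\begin{equation}\label{pv}
p_l(s)=\frac{KP}{1+KV_lP},\qquad\text{and, for $s=0$,}\qquad v_l=\frac{KV_l}{1+KV_lP}.
\end{equation}
Then let
\begin{equation}\label{P}
P_{l-1}(x)=\sigma^2\E p_l(0)+\sum_kw_k^2\,p_{l,k}(w_kx),
\end{equation}
where $\{w_k\}$ is a Poisson process of intensity $\Pi$ and, given it, the $p_{l,k}(w_kx)$ are independent copies of $p_l(w_kx)$. In layer $0$ we take $x$ of law $\rho_0$, $K=V_0=1$, $P=P_0(x)$ and $v_0=1/(1+P)$. The equations are
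\begin{equation}\label{sys}
\pi_0=\mathrm{Law}(x,v_0),\qquad \pi_l=\mathrm{Law}(\varphi(Y_l),v_l),\quad 1\le l<L.
\end{equation}
We call $\pi$ \emph{admissible} if each $V_l$ and each $P_l(x)$ is finite almost surely. A \emph{solution} is an admissible $\pi$ satisfying (\ref{sys}). The dependence of $D^l$ on the weights survives in two places: $Y_l$ and $V_l$ use the same Poisson points, and $w_k$ enters the argument of $p_{l,k}$.

We shall approximate both the matrix and the system. Throughout, $\e\in(0,1)$ runs over a sequence tending to zero with $\Pi(\{\pm\e\})=0$. Let $H^l$ be $W^l$ with the entries of modulus at most $\e$ replaced by zero. Let $R^l$ be independent of each other and of all previous variables, with i.i.d.\ entries equal to $\e$ with probability $\sigma_\e^2/(n\e^2)$ and to zero otherwise ($n$ is large). Keeping the original $D^l$, put
\begin{equation}\label{Je}
J_n^\e=D^L(H^L+R^L)\cdots D^1(H^1+R^1).
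\end{equation}
Let $\Lambda_\e$ be the image of $\Pi$, restricted to $|w|>\e$, under $w\mapsto(w,w^2)$, plus an atom of mass $\sigma_\e^2/\e^2$ at $(0,\e^2)$. Put $\kappa_\e=0$. The \emph{$\e$-system} is (\ref{sys}) with
\begin{equation}\label{esys}
V_l=\kappa_\e\int v\,d\pi_{l-1}+\sum_kr_kv_k,\qquad
P_{l-1}(x)=\kappa_\e\E p_l(0)+\sum_kr_kp_{l,k}(w_kx),
\end{equation}
where the points $(w_k,r_k)$ have intensity $\Lambda_\e$. The variable $Y_l$ is unchanged and shares with $V_l$ the points with $|w_k|>\e$. The original system is the case $\e=0$, with $\kappa_0=\sigma^2$ and $\Lambda_0$ the image of the whole of $\Pi$. Finally, write
\[
G(B)=(1+B^TB/\xi)^{-1},\qquad f(B)=n^{-1}\Tr G(B).
\]

\begin{theorem}\label{t:ind}
Fix $\xi>0$.

(i) Let the weights satisfy (a). Let $D^1,\dots,D^L$ be any random real diagonal matrices, depending on the weights in any way, such that the empirical laws of their diagonal entries converge weakly with probability 1 to non-random probability measures. Then, with probability 1,
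\[
\lim_{\e\to0}\limsup_{n\to\infty}|f(J_n)-f(J_n^\e)|=0 .
\]

(ii) Assume (a)--(c), let $D^l$ be as in (\ref{jac}), and let $\e>0$. The $\e$-system has a unique solution $\pi^\e$. With probability 1 the empirical law of the diagonal entries of $G(J_n^\e)$ converges weakly to the second marginal of $\pi^\e_0$.

(iii) Assume (a)--(c) and put $m^\e=1-\int v\,d\pi_0^\e$. Then $m^\e\le\omega$. If $\limsup_{\e\to0}m^\e<\omega$, the system (\ref{YV})--(\ref{sys}) has a unique solution $\pi$, and $\pi^\e\to\pi$ weakly.
\end{theorem}

The theorem is proved in Section 3.

\begin{remark}
By (i), the dependence of $D^l$ on the small weights has no effect on the limit. Only the weights of order one can invalidate the mean field approximation.
\end{remark}

We can now state the main result.

\begin{theorem}\label{t:main}
(i) Assume (a)--(c). With probability 1 the NCM $\nu_n$ of $J_nJ_n^T$ converges weakly to a non-random probability measure $\nu$. For every $\xi>0$ the system (\ref{YV})--(\ref{sys}) has a unique solution, and
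\begin{equation}\label{stielt}
\int\frac{\nu(d\lambda)}{\lambda+\xi}=\frac1\xi\int v\,\pi_0(dx,dv).
\end{equation}

(ii) If $\Pi=0$ and $\sigma>0$, then (\ref{free}) holds. It holds with probability 1 even for arbitrary $D^l$ as in Theorem \ref{t:ind}(i), provided that $\nu_{K^l}\ne\delta_0$ for all $l$.

(iii) Assume (a)--(c) and $\Pi\ne0$. Then either $\nu=\delta_0$ or $\nu$ has unbounded support. In particular, if $\psi$ is bounded, (\ref{free}) fails for every choice of the positive mean of $\nu_{MP}$.
\end{theorem}

\begin{remark}\label{r:main}
(i) Under the hypotheses of \cite[Theorem 2.5]{PS} we have $\Pi=0$, and the empirical laws of the $y^l$ converge by \cite[Lemma 3.6]{PS}. Thus part (ii) contains that theorem. Its fourth moment condition can be replaced by finite variance. Indeed, its assumptions on the input give $\max_j|x^0_j|=o(n^{1/2})$, so the required convergence of the $y^l$ follows layer by layer from Lindeberg's theorem and Hoeffding's inequality.

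(ii) For bounded $\varphi$, condition (b) concerns only the input. The continuity in (c) holds if $\varphi,\psi$ are continuous, or if they have countably many discontinuities and the $Y_l$ have no atoms. Hence the Cauchy networks with HardTanh activation simulated in \cite{PS} are covered. Condition (b) does exclude ReLU networks of depth $L\ge2$ with stable weights of index $\alpha<2$.

(iii) Taking $x^0=0$, $\varphi=0$, $\psi(y)=y$ and suitable biases, we obtain matrices $D^l$ with i.i.d.\ diagonal entries, independent of each other and of the weights. We call this the \emph{mean field model}. It includes the linear network $D^l=1$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) By Lemma \ref{l:fw} and (c), Theorem \ref{t:ind}(i) applies to the matrices $D^l$ of (\ref{jac}). By Theorem \ref{t:ind}(ii), $f(J_n^\e)\to1-m^\e(\xi)$. Hence $m^\e(\xi)$ has a limit $m(\xi)$ as $\e\to0$, and $f(J_n)\to1-m(\xi)$ with probability 1. The NCMs of $J_nJ_n^T$ and $J_n^\e(J_n^\e)^T$ are tight with probability 1, by (\ref{N}) and (\ref{tight}) below. Using rational $\xi$, we see that they converge to non-random probability measures $\nu$ and $\nu^\e$. For all $\xi>0$,
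\begin{equation}\label{m}
m^\e(\xi)=\int\frac{\lambda\,\nu^\e(d\lambda)}{\lambda+\xi}\ \longrightarrow\ m(\xi)=\int\frac{\lambda\,\nu(d\lambda)}{\lambda+\xi},
\end{equation}
so $\nu^\e\to\nu$ weakly. We have $m\le\omega$ on $(0,\infty)$, and $m$ is either zero or strictly decreasing. Therefore $m(\xi)<\omega$ for every $\xi$, and Theorem \ref{t:ind}(iii) gives unique solvability and (\ref{stielt}).

(ii) If $\Pi=0<\sigma$, the $V_l$ and $P_l$ are positive constants. Put $\tau_l=V_lP_l$. The identities (\ref{flow}) of Lemma \ref{l:uniq} become
\[
m=\frac{\tau_0}{1+\tau_0}=\int\frac{\tau_l\lambda}{1+\tau_l\lambda}\,\nu_{K^l}(d\lambda)=\frac{V_lP_{l-1}}{\sigma^2},\qquad 1\le l\le L.
\]
Since $V_0=1$ and $P_L=1/\xi$, we get $\prod_{l=0}^L\tau_l=(\sigma^2m)^L/\xi$. The $S$-transform of a law $\mu\ne\delta_0$ on $[0,\infty)$ satisfies $S_\mu(-m)=\tau(1-m)/m$ whenever $\int\tau\lambda(1+\tau\lambda)^{-1}d\mu=m>0$. Thus
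\[
S_\nu(-m)=\frac{1-m}{m\xi}=\prod_{l=1}^L\frac{S_{\nu_{K^l}}(-m)}{\sigma^2(1-m)} .
\]
The $S$-transform determines the law and is multiplicative under $\boxtimes$ \cite{BV}, and $S_{\nu_{MP}}(-m)=1/(\sigma^2(1-m))$. This proves (\ref{free}).

For arbitrary $D^l$, note that $H^l$ has $o(n)$ nonzero entries with probability 1 when $\Pi=0$. By (\ref{N}) and (\ref{Nf}) it can be dropped from (\ref{Je}). The $R^l$ are independent of the $D^l$. Hence the first paragraph of the proof of Lemma \ref{l:loc} applies, with the entries of $D^l$ as vertex marks, and gives the same limiting tree as for the corresponding mean field model. The proof of Theorem \ref{t:ind}(ii) uses only this convergence, so $\nu_n$ has the same limit as in that model.

(iii) Let $g$ be convex and continuous on $[0,1]$. Jensen's inequality gives $\sum_jg(G_{jj})\le\Tr g(G)$ for $G=G(J_n^\e)$. Letting $n\to\infty$ and then $\e\to0$, we obtain
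\[
\E g(v_0)\le\int g\big(\xi/(\xi+\lambda)\big)\,\nu(d\lambda).
\]
Suppose that $\nu$ is carried by $[0,A]$. The choice $g(v)=(\xi/(\xi+A)-v)_+$ shows that $P_0(x)\le A/\xi$ almost surely, for $\rho_0$-almost every $x$. A bounded Poisson sum of nonnegative terms vanishes. Hence $p_1(wx)=0$ almost surely, for $\Pi\otimes\rho_0$-almost every $(w,x)$.

If $\sigma=0$, this gives $v_0=1$ and $\nu=\delta_0$. If $\sigma>0$, then (\ref{P}) and (c) give $P_l(x)>0$ for all $l$ and $x$, so $\psi(Y_1+wx)=0$ almost surely for the above $(w,x)$. But either $\rho_0=\delta_0$, or $Y_1$ has a nondegenerate Gaussian component. In both cases the laws of $Y_1+wx$ and $Y_1$ are equivalent, which contradicts $\omega>0$. Finally, for bounded $\psi$ the right side of (\ref{free}) has compact support and differs from $\delta_0$.
\end{proof}

We turn to weights attracted to a symmetric stable law:
\begin{equation}\label{stable}
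a=\sigma=0,\qquad \Pi(dw)=\beta|w|^{-1-\alpha}dw,\qquad \beta=\alpha/2\in(0,1).
\end{equation}
Put $c_\beta=\Gamma(1+\beta)\Gamma(1-\beta)$. Let $\Sigma,\Sigma'$ be independent positive stable variables with Laplace transform $\exp(-\Gamma(1-\beta)u^\beta)$.

\begin{theorem}\label{t:stable}
Assume (a)--(c) and (\ref{stable}).

(i) Consider the mean field model in which the diagonal entries of $(D^l)^2$ are copies of a bounded variable $K_l$. Put $Z_0=\Sigma'$, $Z_L=K_L\Sigma$ and $Z_l=K_l\Sigma\Sigma'$ for $0<l<L$, with independent factors. Let $\tau_l(m)$ be the inverse of the function $\tau\mapsto\E\{\tau Z_l/(1+\tau Z_l)\}$. Then $m=m(\xi)$ of (\ref{m}) satisfies
\begin{equation}\label{prod}
\xi^{-1}=(c_\beta/m)^{L/\beta}\prod_{l=0}^L\tau_l(m),
\end{equation}
and
\begin{equation}\label{tail}
\nu((t,\infty))\sim t^{-\beta}(\beta\log t)^{L-1}\prod_{l=1}^L\E K_l^\beta,\qquad t\to\infty .
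\end{equation}
For the linear network, $\nu([0,t])\sim Ct^{1/(L+1)}$ as $t\to0$, with $0<C<\infty$.

(ii) Let $\varphi(y)=\tanh y$ or $\varphi(y)=\max(-1,\min(y,1))$, and let $\psi=\varphi'$. Suppose that $L\ge2$ and $\int|x|^{-\theta}d\rho_0<\infty$ for all $\theta\in(0,1)$. Then for $q>0$
\[
\int\lambda^q\,\nu(d\lambda)<\infty\quad\text{if and only if}\quad q<(1+\alpha)/2 .
\]
\end{theorem}

Thus the mean field threshold $\alpha/2$ given by (\ref{tail}) is wrong for these activations. For $\alpha>1$ the true limit even has a finite mean. The reason is that a large weight $w$ saturates the neuron it enters, unless the activation it multiplies is of order $1/|w|$.

Part (i) may be compared with the simulations of linear Cauchy networks in \cite[Figure 4]{PS}. Near zero, the fitted exponents of the density are $0.7$ for $L=2$ and $0.9$ for $L=8$. Our asymptotics correspond to $L/(L+1)$, that is, to $2/3$ and $8/9$. At infinity, (\ref{tail}) corresponds to $3/2$ for every $L$. Its logarithmic factor lowers the apparent exponent on a finite range, in the direction of the fitted values $1.25$ and $1.05$.

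\section{Proof of Theorem 2.1}

We first collect the standard facts that we use. The letters $c,C$ denote positive constants which may change from line to line. For an $n\times n$ matrix $B$, let $nN_B(t)$ be the number of its singular values exceeding $t$, and let $\|B\|_2$ be its Hilbert--Schmidt norm.

\begin{proposition}\label{p:facts}
(i) For $s,t>0$,
\begin{gather}
N_{B+B'}(s+t)\le N_B(s)+N_{B'}(t),\qquad N_{BB'}(st)\le N_B(s)+N_{B'}(t),\label{N}\\
N_B(t)\le n^{-1}\sum_{j,k}\min(1,B_{jk}^2/t^2),\qquad |f(B)-f(B')|\le N_{B-B'}(t)+t\xi^{-1/2}.\label{Nf}
\end{gather}

(ii) Under (a), $n\mu_n\to\Pi$ weakly on $\{|w|>\e\}$, and
\[
n\int_{|w|\le\e}w\,d\mu_n\to a_\e,\qquad n\int_{|w|\le\e}w^2d\mu_n\to\sigma_\e^2 .
\]
Moreover, $n(\widehat\mu_n(t)-1)\to\Psi(t)$ locally uniformly, and $n|\widehat\mu_n(t)-1|\le C(1+t^2)$.

(iii) If $F$ is a convex $\ell$-Lipschitz function of independent variables bounded by $2\e$, then $\PP\{|F-\E F|>u\}\le C\exp(-cu^2/(\e\ell)^2)$, with absolute constants.

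(iv) Let $\Xi$ be a Poisson process of intensity $\Lambda$ and let $g\ge0$. Then
\[
\E e^{-\sum_{z\in\Xi}g(z)}=\exp\Big(-\int(1-e^{-g})\,d\Lambda\Big),
\]
and the sum is almost surely finite if and only if the integral is finite. For $F\ge0$ we have Mecke's formula $\E\sum_{z\in\Xi}F(z,\Xi)=\int\E F(z,\Xi+\delta_z)\Lambda(dz)$.
\end{proposition}

\begin{proof}
The bounds (\ref{N}) are Ky Fan's inequalities. For the first bound in (\ref{Nf}), estimate the part of $B$ with entries of modulus above $t$ by its rank, and the rest by its Hilbert--Schmidt norm. For the second, split $B-B'$ into a matrix of rank $nN_{B-B'}(t)$ and a matrix of norm at most $t$. Then use interlacing and Weyl's inequality: on $[0,\infty)$ the function $\xi/(\xi+s^2)$ has variation $1$ and Lipschitz constant at most $\xi^{-1/2}$. Part (ii) is the classical criterion for convergence to an infinitely divisible law \cite[Chapter 15]{Ka}. Part (iii) is Talagrand's inequality \cite[Chapter 4]{Le}. For (iv) see \cite{LP}.
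\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ind}(i)]
Obtain $S^l$ from $W^l$ by replacing each entry of modulus above $\e$ by a fresh sample from $\mu_n$ conditioned on $[-\e,\e]$. Then $S^l$ has i.i.d.\ entries and is independent of $H^l$, and
\begin{equation}\label{split}
W^l=H^l+S^l-\Delta^l,\qquad \Delta^l_{jk}=S^l_{jk}\mathbf 1_{H^l_{jk}\ne0}.
\end{equation}
The entries of $S^l$ and $R^l$ are bounded by $\e$ and have variance $(\sigma_\e^2+o(1))/n$. Proposition \ref{p:facts}, Bernstein's inequality and the Borel--Cantelli lemma give, with probability 1,
\begin{gather*}
n^{-1}\|\Delta^l\|_2^2\to0,\qquad n^{-1}\|S^l\|_2^2\to\sigma_\e^2,\qquad n^{-1}\|R^l\|_2^2\to\sigma_\e^2,\\
\limsup_n N_{H^l}(t)\le\int\min(1,w^2/t^2)\,d\Pi .
\end{gather*}
Fix $\eta\in(0,1)$. It follows that there is $A\ge1$, \emph{independent of $\e$}, such that with probability 1, for all large $n$,
\begin{equation}\label{tight}
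N_B(A)\le\eta\qquad\text{for } B=D^l,\ W^l,\ H^l+S^l,\ H^l+R^l .
\end{equation}

Let $\delta=\eta A^{-2L}$, and round the diagonal entries of $D^l$ to the nearest points of $\delta\mathbb Z\cap[-A,A]$. The resulting collection $\widehat D=(\widehat D^1,\dots,\widehat D^L)$ takes at most $e^{C_0n}$ values, with $C_0$ independent of $\e$. For large $n$ we have $N_{D^l-\widehat D^l}(\delta)\le\eta$ and $N_{\Delta^l}(\delta)\le\eta$. Replace $D^l$ by $\widehat D^l$ in $J_n$ and $J_n^\e$, and $W^l$ by $H^l+S^l$ in $J_n$. By telescoping and (\ref{N}), each product changes by a matrix with $N(2L\eta)\le4L^2\eta$. Thus $f$ changes by at most $C(L,\xi)\eta$.

Now fix a \emph{deterministic} value of $\widehat D$, and exchange $S^l$ for $R^l$ one layer at a time. At step $l$ we compare $B_1(H^l+X)B_2$ for $X=S^l$ and $X=R^l$, where $(B_1,B_2,H^l)$ is independent of $(S^l,R^l)$. Truncate the singular values of $B_1,B_2$ at $A^{2L}$, obtaining $B_1',B_2'$. Under (\ref{tight}) this changes $f$ by at most $4L\eta$, for every value of $\widehat D$. Centering the entries of $X$ is a perturbation of rank at most one and changes $f$ by at most $1/n$.

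Condition on $B_1,B_2,H^l$. Let $\mathcal H(X)$ be the symmetric $2n\times2n$ matrix whose off-diagonal blocks are $B_1'(H^l+X)B_2'$ and its transpose, and whose diagonal blocks vanish. The quantity to be compared is
\[
F(X)=\frac1{2n}\Tr\frac{\xi}{\xi+\mathcal H(X)^2}=\frac{\sqrt\xi}{2n}\,\Im\,\Tr(\mathcal H(X)-i\sqrt\xi)^{-1}.
\]
The constants in the rest of this paragraph depend only on $\eta,A,L,\xi,\sigma_1$. The derivative of $\mathcal H$ in an entry of $X$ has rank at most two and norm at most $A^{4L}$. Hence the first three derivatives of $F$ in this entry are bounded by $C/n$. Exchanging the $n^2$ centered entries one by one and using Taylor's formula, we find that the two expectations of $F$ differ by at most
\[
n^2\cdot Cn^{-1}\big(o(1/n)+\e/n\big)=C\e+o(1).
\]
The function $\xi/(\xi+s^2)$ has an integrable second derivative, so it is a difference of two convex Lipschitz functions. The trace of a convex function of a symmetric matrix is convex. With the Hoffman--Wielandt inequality, this shows that $F$ is a difference of two convex $Cn^{-1/2}$-Lipschitz functions of $X$. By Proposition \ref{p:facts}(iii), for small $\e$ and large $n$, the two values of $F$ differ by more than $\eta$ with probability at most $C\exp(-cn/\e^2)$.

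If $c/\e^2>C_0$, this bound is summable over $l$, all values of $\widehat D$, and $n$. The comparison therefore holds eventually for all values of $\widehat D$ at once, including the actual random one. We obtain $\limsup_n|f(J_n)-f(J_n^\e)|\le C(L,\xi)\eta$ for all small $\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ind}(ii)]
Uniqueness is proved in Lemma \ref{l:uniq}. Let $\mathcal G_n$ be the graph on the neurons in which $k$ of layer $l-1$ is joined to $j$ of layer $l$ if $(H^l_{jk},R^l_{jk})\ne(0,0)$. This edge has weight $H^l_{jk}+R^l_{jk}$ and mark $(w,r)=(H^l_{jk},(H^l_{jk}+R^l_{jk})^2)$. A vertex $j$ of layer $l\ge1$ has gain $\psi(y_j^l)$ and mark $K_j=\psi^2(y_j^l)$. An entry of $J_n^\e$ is a sum, over the ascending paths from an input to an output, of products of weights and gains. The same rule assigns a matrix $J$ to any finite layered graph.

By Lemma \ref{l:loc}, $\mathcal G_n$ converges locally to the following random tree $\mathcal T$. Its root is in layer $0$. Every vertex has children in each adjacent layer, attached by edges whose marks form independent Poisson processes of finite intensity $\Lambda_\e$. Vertices of layer $0$ carry independent values $x$ of law $\rho_0$. Vertices of layer $l\ge1$ carry independent values $\zeta$ of law
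\begin{equation}\label{Gam}
\Gamma_l=\mathrm{Law}\Big(Y_l-\sum_{|w_k|>\e}w_kx_k\Big),
\end{equation}
in the notation of (\ref{YV}). Layer by layer we put
\begin{equation}\label{treey}
y_j=\zeta_j+\sum_kw_{jk}x_k,\qquad x_j=\varphi(y_j),\qquad K_j=\psi^2(y_j),
\end{equation}
where $k$ runs over all neighbors of $j$ in the preceding layer.

\emph{Step 1: finite trees.} Consider a finite layered tree rooted at an input $o$. Call a vertex \emph{forward} if it is the root or its parent is in the next layer, and \emph{backward} otherwise. Define, from the leaves to the root,
\begin{equation}\label{bp}
V_i=\sum_kr_{ik}v_k,\quad P_i=\sum_jr_{ji}p_j,\quad
v_i=\frac{K_iV_i}{1+K_iV_iP_i},\quad p_i=\frac{K_iP_i}{1+K_iV_iP_i}.
\end{equation}
Here $k$ runs over the forward children of $i$ and $j$ over its backward children, except that $K_i=V_i=1$ at inputs and $P_i=1/\xi$ at outputs. We claim that $G(J)_{oo}=v_o$.

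Place independent standard Gaussians $u_i$ at the inputs, propagate them linearly with the given weights and gains, and observe the outputs with independent Gaussian errors of variance $\xi$. The conditional covariance matrix of the inputs is $G(J)$. We prove two assertions by induction from the leaves. At a forward vertex $i$, the variance of $u_i$ given the observations in its subtree is $v_i$. At a backward vertex $i$ which receives the signal $s$ from its parent, the log-likelihood of the observations in its subtree is $-p_is^2/2$ plus an affine function of $s$.

Indeed, given the observations in their subtrees, the forward children supply to $i$ a Gaussian signal $z$ of variance $V_i$. The backward children, or the observation at $i$ if it is an output, supply the log-likelihood $-P_iu_i^2/2$ plus an affine function of $u_i$. The value $u_i$ is the gain times $z$ in the forward case, and the gain times $z+s$ in the backward case. A Gaussian integration in $z$ gives both assertions, and hence the claim. The argument also allows us to set $K_i=0$ at an input or output, which deletes a column or row of $J$.

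\emph{Step 2: two-sided bounds.} Let $\bar v_i,\bar p_i$ be given by (\ref{bp}) without the denominators. They are finite sums over monotone paths, even on $\mathcal T$, and $0\le v_i\le\bar v_i$, $0\le p_i\le\bar p_i$. Let $v_o^{-,d}$ and $v_o^{+,d}$ be the results of (\ref{bp}) started at distance $d+1$ from $o$ with the values $(v,p)=(0,\bar p)$ and $(v,p)=(\bar v,0)$ respectively. If the ball of radius $d+L+1$ about an input $o$ of $\mathcal G_n$ is a tree, then
\begin{equation}\label{sand}
v_o^{-,d}\le G(J_n^\e)_{oo}\le v_o^{+,d}.
\end{equation}
To see this, delete the columns of the inputs at distance more than $d$. This passes to a principal submatrix of $1+J^TJ/\xi$ and cannot increase $G_{oo}$. Deleting instead the rows of the outputs at distance more than $d$ decreases $J^TJ$ and cannot decrease $G_{oo}$. In either case all remaining paths lie in the ball, and Step 1 gives the two sides of (\ref{sand}).

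\emph{Step 3: the limit.} The recursion (\ref{bp}) is monotone for the order in which $v$ increases and $p$ decreases. Hence, on $\mathcal T$, the values obtained from either boundary condition are monotone in $d$ at every vertex. They converge to finite limits satisfying (\ref{bp}).

At a forward vertex, the pair $(x_i,v_i)$ is a function of its subtree. At a backward vertex $j$ with parent $i$, the value $p_j$ is a function of its subtree and of $s=w_{ji}x_i$, because (\ref{treey}) involves nothing else outside the subtree. For a given layer these functions do not depend on the distance to the root. The subtrees of different children are independent. The forward children and $\zeta$ produce the pair $(Y_l,V_l)$. Given this pair, the backward children produce $P_l(\varphi(Y_l+s))$, where $s=0$ at a forward vertex. Thus, for either boundary condition, the laws of $(x_i,v_i)$ at forward vertices solve the $\e$-system. By uniqueness the two solutions coincide.

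The bounds in (\ref{sand}) are continuous functions of the marks in a ball. We apply Lemma \ref{l:loc}, let $n\to\infty$ and then $d\to\infty$, and obtain the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ind}(iii)]
The bound $m^\e\le\omega$ and uniqueness follow from Lemma \ref{l:uniq}. It remains to show that every sequence $\e\to0$ has a subsequence along which $\pi^\e$ converges to a solution. For $\e\ge0$ put
\[
\Phi_\e(t,u)=\kappa_\e u+\int e^{itw}(1-e^{-ur})\Lambda_\e(dw,dr),\qquad \Phi_\e(u)=\Phi_\e(0,u).
\]
The function $\Phi_\e(u)$ is nondecreasing and concave, and $|\Phi_\e(t,u)|\le\Phi_\e(u)$. Also
\[
|\Phi_\e(t,u)-\Phi_0(t,u)|\le2u(\sigma_\e^2-\sigma^2)+\sigma_\e^2\e^2u^2/2\to0 .
\]
The exponential formula for Poisson processes gives
\begin{equation}\label{joint}
\E e^{itY_l-uV^\e_l}=\E e^{itY_l}\exp\Big(-\int\Phi_\e(tx,uv)\,d\pi^\e_{l-1}\Big).
\end{equation}
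If $\Phi_0$ is bounded, then $\sigma=0$ and $\Pi$ is finite. Since then $\sigma_\e^2/\e^2\le\Pi(|w|\le\e)$, we have $\Lambda_\e\to\Lambda_0$ in total variation. If $\Phi_0$ is unbounded, Lemma \ref{l:apriori} applies. In both cases the variables $\Phi_\e(v_l^\e)$ are uniformly integrable.

We first ascend through the layers. The laws $\pi_0^\e$ are tight, since $v_0\le1$. Suppose that $\pi^\e_{l-1}\to\pi_{l-1}$ along a subsequence. Then $\int\Phi_0(v)d\pi_{l-1}<\infty$, so $V_l$ of (\ref{YV}) is finite. Uniform integrability and (\ref{joint}) give $(Y_l,V_l^\e)\to(Y_l,V_l)$ in law. Since $v_l^\e\le\psi^2(Y_l)V_l^\e$, the laws $\pi_l^\e$ are tight, and we pass to a further subsequence. This constructs $\pi$. Define $P_l,p_l$ from it by (\ref{pv}) and (\ref{P}).

We now descend, proving that $P_l(x)$ is finite and that $P_l^\e(x_\e)\to P_l(x)$ in law whenever $x_\e\to x$. This is trivial for $l=L$. Suppose that it holds for $l$, and let $s_\e\to s$. By (c) and Skorokhod's representation, the quadruple $(\varphi(Y_l+s_\e),K,V_l^\e,P)$ in (\ref{pv}) converges in law to its counterpart for $\pi$ and $s$. In particular $p_l^\e(s_\e)\to p_l(s)$ in law. We need
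\begin{equation}\label{lap}
\int\E\big\{1-e^{-urp_l^\e(wx_\e)}\big\}d\Lambda_\e\ \longrightarrow\ \sigma^2u\,\E p_l(0)+\int\E\big\{1-e^{-uw^2p_l(wx)}\big\}d\Pi<\infty .
\end{equation}
For bounded $\Phi_0$ this is bounded convergence. For unbounded $\Phi_0$, first replace $p$ by $\min(p,A)$ on both sides. The atom at $(0,\e^2)$ then gives the first term on the right. The rest of $\Lambda_\e$ gives the second, with the majorant $\min(1,uAw^2)$. Since $p_l^\e(s)\le1/V_l^\e$ for every $s$, the truncation changes the left side by at most
\[
\E\{\Phi_\e(u/V_l^\e)\mathbf 1_{V_l^\e<1/A}\}.
\]
By Lemma \ref{l:apriori} this tends to zero as $\e\to0$ and then $A\to\infty$, and the left side of (\ref{lap}) stays bounded. Monotone convergence on the right proves (\ref{lap}) and completes the induction. Thus $\pi$ is admissible, and we can pass to the limit in (\ref{sys}).
\end{proof}

It remains to prove the four lemmas used above. For admissible $\pi$, denote by $\mathcal F\pi$ the collection of the right sides of (\ref{sys}). With $s=0$ in (\ref{pv}), put
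\[
m_l=\E\frac{KV_lP}{1+KV_lP},\qquad
\theta_l(x,v)=\kappa_\e v\,\E p_l(0)+\int\E\frac{rvp_l(wx)}{1+rvp_l(wx)}\,\Lambda_\e(dw,dr).
\]

\begin{lemma}\label{l:uniq}
Let $\e\ge0$. For every admissible $\pi$,
\begin{equation}\label{flow}
m_l=\int\theta_l\,d\pi_{l-1},\qquad m_{l-1}=\int\theta_l\,d(\mathcal F\pi)_{l-1},\qquad 1\le l\le L.
\end{equation}
In particular, for a solution $m_0=\dots=m_L=1-\int v\,d\pi_0\le\omega$. There is at most one solution.
\end{lemma}

\begin{proof}
Write $m_l=\E\{V_lp_l(0)\}$, expand $V_l$ by (\ref{esys}), and use Mecke's formula. An added point $(w,r,x,v)$ adds $wx$ to $Y_l$ and $rv$ to $V_l$. Its contribution is
\[
\frac{rvKP}{1+K(V_l+rv)P}=\frac{rvp_l(wx)}{1+rvp_l(wx)},
\]
where $K,P$ correspond to $s=wx$. This proves the first identity. Next write $m_{l-1}=\E\{Pv_{l-1}\}$. Condition on the activation $x$ and on $z=KV_{l-1}$, and expand $P=P_{l-1}(x)$. An added term $rp$ contributes
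\[
\frac{rpz}{1+z(P+rp)}=\frac{rpv_{l-1}}{1+rpv_{l-1}},
\]
where $p$ is a copy of $p_l(wx)$, independent of $v_{l-1}$ given $x$. This proves the second identity.

Write $\pi\le\pi'$ if for every $l$ the two laws can be coupled with the same $x$ and with $v\le v'$. The Poisson processes can then be coupled so that $Y_l=Y_l'$ and $V_l\le V_l'$. Descending induction shows that $P_l(x)$ stochastically dominates $P_l'(x)$ for every $x$. Hence $\mathcal F\pi\le\mathcal F\pi'$.

Let $\pi,\pi'$ be solutions. Let $\widehat\pi$ be their least upper bound, obtained by taking the maximum of the conditional quantile functions of $v$ given $x$. It is admissible, because under suitable couplings $\widehat V_l\le V_l+V_l'$ and $\widehat P_l(x)\le P_l(x)$. Monotonicity gives $\mathcal F\widehat\pi\ge\widehat\pi$. Since $\widehat\theta_l$ is nondecreasing in $v$, (\ref{flow}) yields
\[
m_0\ge\widehat m_0\ge\widehat m_1\ge\dots\ge\widehat m_L\ge m_L=m_0 .
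\]
The first inequality here follows from $\widehat P_0\le P_0$, and the last from $\widehat V_L\ge V_L$. Thus $\widehat m_l=m_l$ for all $l$.

Suppose that $l=0$ or $\widehat\pi_{l-1}=\pi_{l-1}$. In layer $l$ we can then use the same $x,K,V_l$ for both collections, with $\widehat P\le P$. The equality $\widehat m_l=m_l$ forces $KV_l\widehat P=KV_lP$ almost surely. Hence $(\mathcal F\widehat\pi)_l=\pi_l$, and therefore $\widehat\pi_l=\pi_l$. By induction $\widehat\pi=\pi$, and by symmetry $\widehat\pi=\pi'$.
\end{proof}

The next lemma prevents the solutions from escaping to infinity as $\e\to0$.

\begin{lemma}\label{l:apriori}
Suppose that $\Phi_0$ is unbounded and $\limsup_{\e\to0}m^\e<\omega$. There are $c,C$ such that for all small $\e>0$, $1\le l\le L$, $u\ge0$ and $x\in\R$,
\begin{equation}\label{apr}
\E e^{-uV_l^\e}\le e^{-c\Phi_\e(u)},\qquad \E e^{-uP^\e_{l-1}(x)}\le e^{C(1+x^2)-c\Phi_\e(u)} .
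\end{equation}
Moreover, $\lim_{\delta\to0}\limsup_{\e\to0}\PP\{V_l^\e<\delta\}=0$, and the variables $\Phi_\e(1/V_l^\e)$ and $\Phi_\e(v^\e_{l-1})$ are uniformly integrable. Here $\Phi_\e(\infty)$ is the total mass of $\Lambda_\e$.
\end{lemma}

\begin{proof}
We omit the superscript $\e$. By Lemma \ref{l:uniq}, there is $\eta>0$ such that in every layer $0\le l\le L$
\[
\E\{\mathbf 1_{K>0}(1+KV_lP)^{-1}\}=\PP\{K>0\}-m^\e\ge2\eta .
\]
Therefore
\begin{equation}\label{slack}
\PP\{K>0,\ KV_lP\le1/\eta\}\ge\eta .
\end{equation}
For $Z\ge0$ we have $\PP\{Z\le1/u\}\le e\,\E e^{-uZ}$. Since $\Phi_\e\to\Phi_0$ and $\Phi_0$ is unbounded, each bound in (\ref{apr}) implies that the variable $Z$ concerned \emph{stays away from zero}: $\lim_{\delta\to0}\limsup_{\e\to0}\PP\{Z<\delta\}=0$, locally uniformly in $x$. The constants $V_0=1$ and $P_L=1/\xi$ also have this property.

Suppose that $V_l$ stays away from zero. The law of $K$ does not depend on $\e$, so (\ref{slack}) gives $\PP\{v_l\ge\delta\}\ge\delta$ for some $\delta\in(0,1)$ and all small $\e$. By concavity,
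\[
-\log\E e^{-uV_{l+1}}=\E\Phi_\e(uv_l)\ge\delta^2\Phi_\e(u).
\]
This proves the first bound by ascending induction.

Suppose that $l\ge1$ and $P_l(x)$ stays away from zero. By (c), we can choose $\delta>0$ so that the following hold together with probability at least $\eta/2$: the event in (\ref{slack}), the bound $P\ge\delta$, and the bounds $\psi^2(Y_l+s)\ge\delta$ and $|\varphi(Y_l+s)|\le1/\delta$ for all $|s|\le\delta$. They imply $V_l\le\eta^{-1}\delta^{-2}$. Choose $\delta'>0$ with $\PP\{P_l(x)\ge\delta'\}\ge1/2$ for $|x|\le1/\delta$. For each $|s|\le\delta$ we then have, with probability at least $\eta/4$,
\[
1/p_l(s)=V_l+(KP)^{-1}\le\eta^{-1}\delta^{-2}+(\delta\delta')^{-1}.
\]
Consequently, with some $c\le1$,
\[
-\log\E e^{-uP_{l-1}(x)}\ge c\int_{|wx|\le\delta}(1-e^{-ur})\,d\Lambda_\e\ge c\Phi_\e(u)-\Pi\{|wx|>\delta\}.
\]
Since $\Pi\{|wx|>\delta\}\le C(1+x^2)$, the second bound follows by descending induction.

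For $0<t<\Phi_\e(\infty)$, choose $u$ with $\Phi_\e(u)=t$. Then (\ref{apr}) gives
\[
\PP\{\Phi_\e(1/V_l)>t\}\le e^{1-ct},\qquad \PP\{\Phi_\e(1/P_{l-1}(x))>t\}\le e^{1+C(1+x^2)-ct}.
\]
For larger $t$ these probabilities vanish. Finally, $v_{l-1}\le1/P_{l-1}(x)$, where $x$ has the fixed law $\rho_{l-1}$ with finite second moment. This proves uniform integrability.
\end{proof}

The last two lemmas concern the recurrence (\ref{rec}). For stable limits, the first is close to the results of \cite{FFP,JLLY}.

\begin{lemma}\label{l:fw}
Assume (a)--(c). With probability 1 the empirical law of $y^l$ converges weakly to the law of $Y_l$. Also, the conditional law $\Gamma_{l,n}$ of a component of $\zeta^l=S^lx^{l-1}+b^l$, given $x^{l-1}$, converges weakly to $\Gamma_l$ of (\ref{Gam}).
\end{lemma}

\begin{proof}
Suppose that the empirical law of $x^{l-1}$ converges to $\rho_{l-1}$. Put $z_k=\widehat\mu_n(tx_k^{l-1})-1$. By (b) and Proposition \ref{p:facts}(ii),
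\[
\max_k|z_k|\to0,\qquad \sum_k|z_k|=O(1),\qquad \sum_kz_k\to\int\Psi(tx)\,d\rho_{l-1}.
\]
Hence $\prod_k(1+z_k)\to\exp\int\Psi(tx)d\rho_{l-1}$, and the conditional law of $y^l_1$ converges to that of $Y_l$. The components of $y^l$ are conditionally i.i.d. Hoeffding's inequality and the Borel--Cantelli lemma, applied to a countable family of test functions, give the convergence of their empirical law. By (c) the empirical law of $x^l$ converges to $\rho_l$, which closes the induction. The computation for $\zeta^l$ is the same, with $\Psi(t)-\int_{|w|>\e}(e^{itw}-1)d\Pi$ in place of $\Psi(t)$.
\end{proof}

\begin{lemma}\label{l:loc}
Assume (a)--(c) and fix $\e>0$. With probability 1, for every $d$, the ball of radius $d$ in $\mathcal G_n$ about a uniformly chosen input, with its marks $(w,r)$ and $K$, converges in law to the ball of radius $d$ about the root of $\mathcal T$.
\end{lemma}

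\begin{proof}
The edges of $\mathcal G_n$ are independent, and $n$ times the law of a nonzero mark converges weakly to $\Lambda_\e$. Suppose first that the vertices carry marks which are independent of the edges and whose empirical laws converge in each layer. Condition on these marks. Exploring a ball vertex by vertex and using the Poisson approximation, we see that its law converges to that of the Poisson tree with independent vertex marks. Consider now the average over the inputs of a bounded continuous function of the ball. Resampling the edges that enter one vertex changes it by at most $C/n$ times the number of vertices within distance $d+1$ of that vertex, before or after the resampling. This number has bounded moments, by comparison with a branching process. Burkholder's inequality bounds the fourth central moment of the average by $Cn^{-2}$. Hence the convergence holds with probability 1.

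To apply this, let $\mathcal A_l$ be generated by all matrices $H,R$ and by all variables of the layers before $l$. Given $\mathcal A_l$, the $\zeta_j^l$ are i.i.d.\ with law $\Gamma_{l,n}$. With extra randomization at atoms, write $\zeta_j^l=\Gamma_{l,n}^{-1}(U_j^l)$, where $\Gamma_{l,n}^{-1}$ is the quantile function and the $U^l_j$ are i.i.d.\ uniform given $\mathcal A_l$. All the $U_j^l$ are then independent of each other and of the edges. The preceding paragraph applies to the vertex marks $x_j^0$ and $U_j^l$.

By (\ref{split}),
\begin{equation}\label{locy}
y_j^l=\Gamma_{l,n}^{-1}(U_j^l)+\sum_k(H^l_{jk}-\Delta^l_{jk})x_k^{l-1},
\end{equation}
and only neighbors of $j$ occur in the sum. For each $\delta>0$, only $o(n)$ edges have $|\Delta^l_{jk}|>\delta$. Each of them lies in the $d$-balls of at most $A$ of those inputs whose $2d$-balls have at most $A$ vertices. The sizes of the $2d$-balls are tight. Hence the entries of $\Delta^l$ in a ball about a uniform input tend to zero in probability.

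By Lemma \ref{l:fw}, $\Gamma_{l,n}^{-1}(u_n)\to\Gamma_l^{-1}(u)$ whenever $u_n\to u$ and $u$ is outside a countable set. On $\mathcal T$ each $y_j$ is a copy of $Y_l$ plus an independent contribution from the parent of $j$. By (c), it is almost surely a continuity point of $\varphi$ and $\psi$. The marks $K$ in a ball of radius $d$ are determined by (\ref{locy}) in the ball of radius $d+L$. The continuous mapping theorem, applied layer by layer, shows that they converge to the marks (\ref{treey}).
\end{proof}

\section{Proof of Theorem 2.5}

Under (\ref{stable}) the image of $\Pi$ under $w\mapsto w^2$ is $\beta r^{-1-\beta}dr$. Hence $V_l$ has the law of $h_l^{1/\beta}\Sigma$, where $h_l=\int v^\beta d\pi_{l-1}$. The numbers $h_l$ are finite by admissibility and positive by induction.

\begin{proof}[Proof of (i)]
In the mean field model $K$, $V_l$ and $P_l$ are independent, and $P_{l-1}$ has the law of $k_{l-1}^{1/\beta}\Sigma'$ with $k_{l-1}=\E p_l(0)^\beta$. Put $h_0=1$ and $k_L=\xi^{-\beta}$. Since
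\[
\int_0^\infty\frac{rz}{1+rz}\,\beta r^{-1-\beta}dr=c_\beta z^\beta,
\]
Lemma \ref{l:uniq} gives $m=c_\beta h_lk_{l-1}$ and $\tau_l(m)=(h_lk_l)^{1/\beta}$. Multiplying over $l$, we obtain (\ref{prod}).

We use the following form of Karamata's theorems \cite[Section 1.7]{BGT}. For $Z\ge0$, $0<\theta<1$ and slowly varying $\ell$, as $t\to\infty$,
\begin{equation}\label{taub}
\PP\{Z>t\}\sim t^{-\theta}\ell(t)\quad\Longleftrightarrow\quad \E\{Z/(Z+t)\}\sim c_\theta t^{-\theta}\ell(t).
\end{equation}
We have $\PP\{\Sigma>t\}\sim t^{-\beta}$. Splitting according to which factor is at most $\sqrt t$ gives
\[
\PP\{\Sigma\Sigma'>t\}\sim2t^{-\beta}\E\{\Sigma^\beta\mathbf 1_{\Sigma\le\sqrt t}\}\sim\beta t^{-\beta}\log t .
\]
The bounded independent factor $K_l$ multiplies these tails by $\E K_l^\beta$. By (\ref{taub}), as $m\to0$,
\[
\tau_0^\beta\sim\frac m{c_\beta},\qquad \tau_L^\beta\sim\frac m{c_\beta\E K_L^\beta},\qquad
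\tau_l^\beta\sim\frac m{c_\beta\E K_l^\beta\,\log(1/m)}\quad(0<l<L).
\]
Substitution in (\ref{prod}) gives $m(\xi)\sim c_\beta\xi^{-\beta}(\beta\log\xi)^{L-1}\prod_l\E K_l^\beta$ as $\xi\to\infty$, and (\ref{taub}) gives (\ref{tail}).

Let now $K_l=1$ and $\xi\to0$. Then (\ref{prod}) forces $m\to1$. Since $\E\Sigma^{-1}<\infty$, we have $\tau_l(m)\sim\E Z_l^{-1}/(1-m)$. Hence $1-m(\xi)\sim C\xi^{1/(L+1)}$. It remains to apply (\ref{taub}) to $Z=1/\lambda$, where $\lambda$ has law $\nu$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $q_*=(1+\alpha)/2$. All constants below are independent of $\xi$. Each $Y_l$ is the sum of $b_l$ and an independent nondegenerate symmetric stable variable, so it has a positive bounded density.

\emph{Upper bound.} For $0<\theta<1$, $0\le\chi\le1$, $x\ne0$ and integrable $g\ge0$,
\begin{equation}\label{basic}
\int|w|^{\alpha+\theta}\,\E\{g(Y_l+wx)V_l^\chi\}\,\Pi(dw)\le C\|g\|_{L^1}|x|^{-\theta}\,\E V_l^\chi .
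\end{equation}
Indeed, the left side equals $\beta|x|^{-\theta}\int g(y)\E\{|y-Y_l|^{\theta-1}V_l^\chi\}dy$ (compare the rank one structure of the path sums in \cite{Chaos}). Split the Poisson process into two independent halves, so that $Y_l=b_l+Y'+Y''$ and $V_l^\chi\le(V')^\chi+(V'')^\chi$. In the term with $V'$ integrate first over $Y''$, which has a bounded density, and treat the other term symmetrically. This proves (\ref{basic}).

Let $\beta<q<q_*$. The function $g_q=|\psi|^{2q}|\varphi|^{\alpha-2q}$ is integrable. Put $Q_l=\xi P_l$. We claim that
\begin{equation}\label{Qq}
\E Q_l(x)^q\le C(1+|x|^{\alpha-2q}).
\end{equation}
This is trivial for $l=L$. If $q\le1$, subadditivity, the bound $p_l\le KP$ and $|\varphi|\le1$ give the induction step:
\[
\E Q_{l-1}(x)^q\le C\int|w|^{2q}\,\E g_q(Y_l+wx)\,\Pi(dw)\le C|x|^{\alpha-2q}.
\]
If $q>1$, then $\alpha>1$ and the case $q=1$ is available. Mecke's formula gives $\E(\sum z_k)^q\le\E\sum z_k^q+(\E\sum z_k)^q$ for nonnegative Poisson sums and $1<q\le2$. The additional term is at most $C|x|^{(\alpha-2)q}\le C(1+|x|^{\alpha-2q})$. This proves (\ref{Qq}).

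For $q\le1$ we conclude that
\[
\nu((\xi,\infty))\le2m(\xi)\le2\int\E P_0(x)^q\,d\rho_0\le C\xi^{-q}.
\]

Let $1<q<q_*$. Put $e_l=\int v|x|^{\alpha-2}d\pi_l$. Then $e_0\le C$, and Mecke's formula with (\ref{basic}) gives $e_l\le\E\{g_1(Y_l)V_l\}\le Ce_{l-1}$. As $v_0\le1$ and $|\varphi|\le1$, all $h_l$ are bounded. Since $q-1<\beta$, it follows that $\E V_l^{q-1}\le C$. In (\ref{pv}), with $Q=\xi P$, we have
\begin{equation}\label{rem}
0\le KQ-\xi p_l\le\xi^{1-q}(KQ)^qV_l^{q-1}.
\end{equation}
Let $u_l(x)=\E Q_l(x)$ and
\[
(\mathcal L_lu)(x)=\int w^2\,\E\{\psi^2(Y_l+wx)\,u(\varphi(Y_l+wx))\}\,\Pi(dw).
\]
By (\ref{basic})--(\ref{rem}), $|u_{l-1}(x)-(\mathcal L_lu_l)(x)|\le C\xi^{1-q}|x|^{\alpha-2}$. The positive operator $\mathcal L_l$ does not depend on $\xi$, and it maps $|x|^{\alpha-2}$ to a function bounded by $C|x|^{\alpha-2}$. Since $u_L=1$, we get $\int u_0\,d\rho_0=M+O(\xi^{1-q})$, with $M$ finite and independent of $\xi$. Using (\ref{Qq}) and (\ref{rem}) in layer $0$, we obtain $\xi m(\xi)=M+O(\xi^{1-q})$. Thus $M=\int\lambda\,d\nu$ and
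\[
\tfrac12\xi\,\nu((\xi,\infty))\le\int\frac{\lambda^2}{\lambda+\xi}\,d\nu=M-\xi m(\xi)\le C\xi^{1-q}.
\]
In all cases $\nu((t,\infty))\le Ct^{-q}$ for $\beta<q<q_*$. Hence all moments of order below $q_*$ are finite.

\emph{Lower bound.} Let $Z_\xi=\psi^2(Y_L)V_L$, so that $m(\xi)=\E\{Z_\xi/(\xi+Z_\xi)\}$ by Lemma \ref{l:uniq}. Increasing $\xi$ in (\ref{bp}) increases all $v$ and decreases all $p$. The order of Lemma \ref{l:uniq} is preserved by weak limits, so $\pi$ increases with $\xi$. Hence $Z_\xi$ is stochastically increasing. We show that
\begin{equation}\label{Zinf}
\E Z_1^{q_*}=\infty .
\end{equation}

Take $\xi=1$. Choose $c>0$ so that $B=\{|w|>1,\ c<|x|<1/c,\ v>c\}$ has positive mass under $\Pi\otimes\pi_{L-2}$. Condition the process defining $(Y_{L-1},V_{L-1})$ to have exactly one point in $B$. Then $V_{L-1}>c$ and $Y_{L-1}=wx+Y'$. The density of $wx$ is bounded below on compact subsets of $\{|s|>1/c\}$, and the independent variable $Y'$ has unbounded support. Hence the conditional density of $Y_{L-1}$ is bounded below near zero. Also, $p_L\le1$, so $P_{L-1}(x)$ is stochastically dominated by $\Sigma$ for every $x$. Since $\psi^2\ge1/2$ on $[-1/2,1/2]$ and $|\varphi(y)|\le|y|$, we obtain, with a new $c$,
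\[
\pi_{L-1}\{|x|<\delta,\ v>c\}\ge c\delta\qquad\text{for small }\delta>0 .
\]
The mass $\lambda_t$ of $B_t=\{\sqrt t<|w|<2\sqrt t,\ |x|<1/(8\sqrt t),\ v>c\}$ under $\Pi\otimes\pi_{L-1}$ therefore satisfies $\lambda_t\ge c't^{-q_*}$ for large $t$, and $\lambda_t\to0$. Consider the event that the process defining $(Y_L,V_L)$ has exactly one point in $B_t$ and that $|Y_L-wx|<1/4$ for this point. By Mecke's formula its probability is at least $\lambda_t(\PP\{|Y_L|<1/4\}-\lambda_t)$. On this event $Z_1\ge ct/2$. This proves (\ref{Zinf}).

Suppose that $\int\lambda^{q_*}d\nu<\infty$. If $q_*<1$, integrate the inequality $m(\xi)\ge\E\{Z_1/(\xi+Z_1)\}$ against $\xi^{q_*-1}$ over $[1,\infty)$. The result contradicts (\ref{Zinf}). If $q_*\ge1$, monotonicity gives, for every $\xi$,
\[
M:=\int\lambda\,d\nu=\lim_{t\to\infty}t\,m(t)\ge\E Z_\xi .
\]
For $q_*=1$ this is already a contradiction. For $q_*>1$ and $\xi\ge1$ it yields
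\[
\int\frac{\lambda^2}{\lambda+\xi}\,d\nu=M-\xi m(\xi)\ge\E\frac{Z_\xi^2}{Z_\xi+\xi}\ge\E\frac{Z_1^2}{Z_1+\xi}.
\]
Integration against $\xi^{q_*-2}$ over $[1,\infty)$ again contradicts (\ref{Zinf}).
\end{proof}

\end{document}
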